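# Beyond Instability: Almost Sure Enumeration of Dominant Sets for Nondegenerate Similarities

Claude

*Autonomous unpublished manuscript*

## Abstract

Overlapping clusters can be extracted one at a time by running the replicator dynamics on a similarity matrix and, after each run, adding strategies that destabilize the cluster just found. This prevents repetitions, but it does not ensure that the next run finds anything. We ask whether some extension of the matrix does. For rational symmetric matrices satisfying a generic nondegeneracy condition, the answer is yes. From the matrix and the clusters found so far, we construct in polynomial time an extension whose continuous-time replicator dynamics converges to a new cluster from almost every initial state, whenever a new cluster exists. If none exists, almost every orbit drives the original strategies to extinction. Telling these two cases apart is NP-hard, and we claim no bound on the convergence time.

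## 1 Introduction

Dominant sets [2] are clusters that may overlap. To list them, Torsello, Rota Bulò and Pelillo [1] view the similarity matrix as a game and the clusters as its evolutionarily stable strategies (ESSs). They add one strategy for each extracted cluster, so that this cluster ceases to be an ESS while the others remain. The same device is used for partial clique enumeration in [3], and Broom [4] had earlier removed ESSs by adding strategies.

These results say which equilibria are stable. An enumeration also depends on where the orbits go. The extended game is asymmetric, so the potential function that guaranteed convergence is lost. Section 5 gives six objects for which the extension of [1] misses the only remaining cluster from an open set of initial states containing the barycenter. This raises the question:

*Knowing only the clusters already found, can one efficiently extend the game so that the dynamics is bound to find another?*

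In this paper we show that one can, for nondegenerate rational symmetric matrices and almost every initial state. The added strategies form a subpopulation that dies out near new clusters and is revived by known ones. While alive, it searches for a new cluster and steers the original strategies towards it.

Replicator dynamics is known to be able to compute. Andrade, Frongillo and Piliouras [5] simulate Turing machines with it, on an invariant submanifold and from prescribed initial states; see also [6] on noncomputable basin probabilities. Ercsey-Ravasz and Toroczkai [7] propose a flow for satisfiability with unbounded auxiliary variables, and support its success by analytical arguments and simulations. Our problem calls for a matrix game of polynomial size that preserves a given game and provably behaves correctly from almost every state, with no initialization of the auxiliary variables. We know of no earlier construction of this kind.

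## 2 Dominant sets and game dynamics

Let $A$ be a symmetric matrix indexed by $V=\{1,\dots,n\}$. For a vector $x$, write $\sigma(x)$ for its support and $x(I)=\sum_{i\in I}x_i$. A point $x$ of the standard simplex is a *Nash equilibrium* if $(Ax)_i\le x^TAx$ for all $i$. A *tangent vector* at $x$ is a nonzero vector $e$ with $e(V)=0$ and $\sigma(e)\subseteq\sigma(x)$.

A Nash equilibrium is a *regular ESS* if $(Ax)_i<x^TAx$ for all $i\notin\sigma(x)$ and $e^TAe<0$ for all tangent vectors. It is a *saddle* if $e^TAe>0$ for some tangent vector. We call $A$ *nondegenerate* if every Nash equilibrium is of one of these two kinds. The ESSs of $A$ are then exactly the regular ones. We denote their set by $\mathcal E(A)$ and, following [1], identify them with the dominant sets.

Nondegeneracy holds outside a proper algebraic subset of the symmetric matrices, and likewise among those with zero diagonal. It also holds for Bomze's matrix $A_G+\frac12I$ of any graph $G$ [8]. Indeed, an equilibrium using two nonadjacent vertices is a saddle. Any other equilibrium is uniform on a maximal clique, of size $k$ say, and is a regular ESS with payoff $1-1/(2k)$.

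An *extension* of $A$ is a square matrix $B$ having $A$ as a principal submatrix. We write $\bar x$ for $x$ padded with zeros. The replicator dynamics of $B$ is
$$\dot y_i=y_i\big((By)_i-y^TBy\big).$$
We use two known facts.

**(F1)** Every ESS is asymptotically stable under the replicator dynamics [9].

**(F2)** For a smooth flow, consider the rest points whose linearization has an eigenvalue with positive real part. The initial states whose orbits converge to such a point form a Lebesgue null set. The rest points need not be isolated. (This is the center-stable manifold argument of [10], applied to the time-one map.)

## 3 Enumerating all dominant sets

The search will be performed by a Lotka–Volterra system
$$\xi_a'=\xi_a\Big(r_a+\sum_b m_{ab}\xi_b\Big),\tag{1}$$
whose variables we call *species*. Primes denote derivatives with respect to its time variable $\tau$.

**Lemma 1.** *Given a Boolean circuit recognizing a family $\mathcal F$ of nonempty subsets of $V$, one can construct in polynomial time a rational system (1), with distinguished species $c_1,c_2,c_3$ and $o_1,\dots,o_n$, that has the following properties.*

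*Every positive solution exists and is bounded on $[0,\infty)$. There is a set $S$, with $S\in\mathcal F$ if $\mathcal F\ne\emptyset$ and $S=\emptyset$ otherwise, such that every positive solution whose $c_i(0)$ are not all equal satisfies*
$$O_j(\tau):=\int_0^\tau o_j=\begin{cases}O(1)&j\in S,\\ \tau+o(\tau)&j\notin S.\end{cases}$$
*No such solution converges.*

Let $A$ be rational, symmetric and nondegenerate, and let $\emptyset\ne\Sigma\subseteq\mathcal E(A)$ be the clusters found so far. A positive affine transformation of all payoffs changes neither ESSs nor orbits, so assume that the entries of $A$ lie in $[0,1]$.

By Cramer's rule and the usual determinant bounds, the bit length of $A$ determines a rational $\varepsilon\in(0,\frac12]$ of polynomial bit length such that every $x\in\mathcal E(A)$ satisfies
$$x_i\ge2\varepsilon\ \ (i\in\sigma(x)),\qquad (Ax)_i\le x^TAx-\varepsilon\ \ (i\notin\sigma(x)),\qquad e^TAe\le-\varepsilon\|e\|_1^2\tag{2}$$
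for all tangent vectors $e$. Put
$$\kappa=2/\varepsilon^2,\qquad K=200(\kappa+1).$$

For each $x\in\Sigma$ we add a *detector* strategy $d$. Let $\Gamma$ be the set of detectors and $U=V\cup\Gamma$. Extend $A$ to a symmetric matrix $\hat A$ on $U$ by
$$\hat a_{dj}=(Ax)_j+\varepsilon-\mathbf 1_{j\notin\sigma(x)}\in[-1,2]\quad(j\in V),\qquad \hat a_{dd'}=2K\quad(d,d'\in\Gamma).$$
Against $x$, its detector earns $x^TAx+\varepsilon$. Any other ESS has mass at least $2\varepsilon$ outside $\sigma(x)$, since strict concavity makes $x$ the only Nash equilibrium in its face. Hence every $x^*\in\mathcal E(A)\setminus\Sigma$ satisfies
$$(\hat Ax^*)_i\le x^{*T}Ax^*-\varepsilon\qquad(i\in U\setminus\sigma(x^*)).\tag{3}$$

Let $\mathcal F$ be the family of supports of $\mathcal E(A)\setminus\Sigma$. Membership in $\mathcal F$ can be tested in polynomial time by linear algebra, so we can build a circuit for it and apply Lemma 1. Let $Z$ consist of the resulting species and one further strategy $0$. Define $B$ on $U\cup Z$ by
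$$b_{ij}=\begin{cases}
\hat a_{ij}&i,j\in U,\\
1&i\in V,\ j=0,\\
-3&i\in V,\ j=o_i,\\
-1&i\in\Gamma,\ j=0,\\
-K&i\in Z,\ j\in V,\\
3K&i\in Z,\ j\in\Gamma,\\
r_i&i\text{ a species},\ j=0,\\
m_{ij}&i,j\text{ species},\\
0&\text{otherwise.}
\end{cases}$$

**Theorem 1.** *Let $A$ be rational, symmetric and nondegenerate, and let $\emptyset\neq\Sigma\subseteq\mathcal E(A)$. The extension $B$ is computable in polynomial time from $A$ and $\Sigma$, and has the following properties.*

1. *Its ESSs are exactly the points $\bar x$ with $x\in\mathcal E(A)\setminus\Sigma$.*
2. *If $\Sigma\ne\mathcal E(A)$, almost every orbit of its replicator dynamics converges to one of these points.*
3. *If $\Sigma=\mathcal E(A)$, almost every orbit satisfies $y(V)\to0$.*

To enumerate the clusters, run the dynamics first on $A$, where almost every orbit converges to an ESS. (This is classical, and is the case $z=0$, $\Gamma=\emptyset$ of the proof of Lemma 3.) Add each limit to $\Sigma$, rebuild $B$, and restart from a uniformly random state. If there are $N$ clusters, then with probability one the first $N$ runs give each of them once, and the next run signals that the list is complete.

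## 4 Proofs

Constants in asymptotic notation may depend on the system and on the orbit.

### 4.1 The search system

We start from the May–Leonard system [11]
$$c_i'=c_i(1-c_i-3c_{i+1}),\qquad i\in\mathbb Z/3.$$
Its time averages are known to oscillate [12], and we use this oscillation to scan all candidate sets. Put
$$X_i=\int_0^\tau c_i,\qquad \ell_i=\log\frac{c_i(\tau)}{c_i(0)}=\tau-X_i-3X_{i+1},\qquad \Theta_i=-80\ell_i-3\tau.$$

**Lemma 2.** *Suppose that the $c_i(0)$ are positive and not all equal. For every sufficiently large $T$, one of the functions $\Theta_i(\tau)/\tau$ takes every value in $[-1,1]$ on $[T,17T]$.*

*Proof.* Let $m=c_1+c_2+c_3$, $p=c_1c_2+c_2c_3+c_3c_1$ and $P=c_1c_2c_3/m^3$. Then
$$m'=m-m^2-p,\qquad (\log P)'=-m(1-3p/m^2).$$
Since $0\le p\le m^2/3$, we have $\frac34\le\liminf m\le\limsup m\le1$, and $P$ is nonincreasing. As $P(0)<1/27$, the factor $1-3p/m^2$ stays bounded away from zero, so $P\to0$. Therefore $p/m^2\le\frac14+o(1)$, which gives $\sum_i\ell_i\le-\frac3{16}\tau+o(\tau)$. For large $T$, some index, say $1$, thus has $\ell_1(T)\le-T/20$.

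Suppose that $\ell_1\le-\tau/40$ throughout $[T,17T]$. Then $X_1\le T+o(T)$ there. Since $\ell_3\le O(1)$, we get $X_3\ge\tau-3T-o(T)$. It follows that
$$\ell_2\le-2\tau+9T+o(T)\le-T+o(T)\qquad\text{on }[5T,17T],$$
so $X_2(17T)\le5T+o(T)$. But then $\ell_1(17T)\ge T-o(T)$, a contradiction. Thus $\Theta_1/\tau$ is at least $1$ at $T$ and falls below $-1$ within the interval. ∎

*Proof of Lemma 1.* A *signal* is a function $H(\tau)=\int_0^\tau h$, where $h$ is a rational affine function of the species. Both $\tau$ and the $\Theta_i$ are signals, and signals are closed under rational linear combinations. We implement two more operations by adding species that do not affect the earlier ones. For each signal we keep a rational bound on $\limsup|h|$ that is valid for all positive initial states.

*Maximum.* Given $H_1,H_2$, choose $C$ with $\limsup|h_i|<C-1$ and add
$$u_i'=u_i(h_i+C-u_1-u_2),\qquad i=1,2.$$
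Then $\limsup u_i\le2C$. The function $Q=\exp\int_0^\tau(u_1+u_2)$ satisfies $Q'=\sum_iu_i(0)e^{H_i+C\tau}$. Both exponents eventually have slope in $[1,2C]$, so the signal $\log Q-C\tau$ equals $\max(H_1,H_2)+O(1)$. Minima are obtained by changing signs.

*Running maximum.* Given $H$, add $u'=u(h-u)$. Then $\limsup u\le\limsup|h|$, and since $H$ is Lipschitz,
$$\int_0^\tau u=\log\Big(1+u(0)\int_0^\tau e^H\Big)=\max_{s\le\tau}H(s)+O(\log\tau).\tag{4}$$
If $H=-\tau+o(\tau)$, the left side is bounded.

Encode subsets of $V$ by vectors in $\{\pm1\}^n$, with $1$ meaning true. Define $b_1,\dots,b_n$ successively: $b_j=1$ if some member of $\mathcal F$ begins with $(b_1,\dots,b_{j-1},1)$, and $b_j=-1$ otherwise. Then $S=\{j:b_j=1\}$ belongs to $\mathcal F$ if $\mathcal F\neq\emptyset$, and is empty otherwise. We construct signals $R_j=b_j\tau+o(\tau)$ by induction on $j$.

Take a circuit with inputs $w\in\{\pm1\}^n$ and $b_1,\dots,b_{j-1}$ that tests whether $w$ lies in $\mathcal F$ and begins with $(b_1,\dots,b_{j-1},1)$. Extend it to real inputs by reading AND, OR and NOT as minimum, maximum and change of sign. Compare its evaluation on real inputs with its evaluation on their signs, rounding zeros arbitrarily. By induction, every gate with a nonzero real value has the same sign in both evaluations.

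Generate $w$ from a single real number $\theta$ by
$$\theta_1=\theta,\qquad w_l=\max\big(-1,\min(1,2^n\theta_l)\big),\qquad\theta_{l+1}=2\theta_l-w_l.$$
Every $w\in\{\pm1\}^n$ arises in this way, from $\theta=\sum_lw_l2^{-l}\in[-1,1]$. Let $F(\theta)$ be the output of the real circuit. If $b_j=-1$, then $F\le0$ everywhere. If $b_j=1$, then $F(\theta)=1$ for some $\theta\in[-1,1]$.

Now substitute the signals $\tau$, $\Theta_i$ and $R_l$ for $1$, $\theta$ and $b_l$. All the operations are positively homogeneous and Lipschitz, so we obtain a signal
$$H=\tau\max_{i}F(\Theta_i/\tau)+o(\tau).$$
Let $M$ be the signal (4) for this $H$. If $b_j=-1$, then $M=o(\tau)$. If $b_j=1$, Lemma 2 gives $M\ge\tau/17-o(\tau)$. So we may take for $R_j$ the signal computing $\min(\tau,36M-\tau)$.

Finally, let $o_j$ be the species $u$ in (4) for $H=-R_j$. This gives the stated behavior of $O_j$. There are polynomially many operations, and each multiplies our bounds by at most $2^{O(n)}$, so all coefficients have polynomial bit length. A convergent solution would make every $\Theta_i/\tau$ converge, contrary to Lemma 2. ∎

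### 4.2 Orbits on which the search stops

Fix an interior orbit of $B$ and put $\tau(t)=\int_0^ty_0$. All strategies in $Z$ earn the same against $U$. As in the standard correspondence between replicator and Lotka–Volterra equations [9], the ratios $\xi_a=y_a/y_0$ therefore solve (1) in the time $\tau$. We distinguish two cases, according to whether $\tau(\infty)$ is finite.

**Lemma 3.** *Outside a null set of initial states, every orbit with $\tau(\infty)<\infty$ converges to $\bar x$ for some $x\in\mathcal E(A)\setminus\Sigma$.*

*Proof.* The mass $z=y(Z)=O(y_0)$ is integrable and Lipschitz, so $z\to0$. Let $q=y_U/y(U)$, and put
$$f(q)=q^T\hat Aq,\qquad \nu(q)=\sum_iq_i\big((\hat Aq)_i-f(q)\big)^2.$$
Then
$$\dot q_i=q_i\big((\hat Aq)_i-f+O(z)\big),\qquad\dot f=2\nu+O(z).$$
Thus $f$ has a limit $f^*$, and $\nu$ is integrable. Being Lipschitz in $t$, it tends to zero. At every limit point of $q$, all strategies in the support therefore earn $f^*$.

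Strategies in $V$ earn at most $2$ in $\hat A$. If $f^*>2$, then $q(\Gamma)\to1$ and $\dot y_0/y_0\to3K-2K>0$, which is impossible. So $f^*\le2$. A detector earns at least $2Kq(\Gamma)-1$, hence $Kq(\Gamma)\le\frac32$ at every limit point. Since $f\ge-1$,
$$\limsup\dot y_0/y_0=\limsup\big(-K+4Kq(\Gamma)-f\big)\le-K+7<-1.$$
It follows that $z=O(e^{-t})$ and $f\le f^*+O(e^{-t})$.

To prove convergence we adapt the argument of Losert and Akin [13]. Let $q^*$ be a limit point and $L=\sum_iq_i^*\log(q_i^*/q_i)$. By the symmetry of $\hat A$,
$$\dot L\le\sum_iq_i\big(f^*-(\hat Aq^*)_i\big)+O(e^{-t}).$$
Near $q^*$, every index with $(\hat Aq^*)_i\ne f^*$ satisfies $q_i=O(\nu)$. So while $q$ is near $q^*$, the derivative $\dot L$ is bounded above by an integrable function. Since $L$ is arbitrarily small at arbitrarily late times, $L\to0$. Thus $y\to(q^*,0)$.

Suppose that $q^*\notin\mathcal E(A)\setminus\Sigma$. If $q^*$ uses a detector $d$, it also uses some $j\in V$, because $f^*<2K$. The difference of these two pure strategies is a tangent vector with $e^T\hat Ae\ge2K-4>0$. If $q^*$ uses no detector, then it is a saddle of $A$, or is not a Nash equilibrium of $A$, or lies in $\Sigma$.

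In every case, either some strategy earns more than $f^*$, or the form $\hat A$ is positive on a tangent vector. The first possibility gives a positive transversal eigenvalue. The second gives a positive eigenvalue within the face of $q^*$, where the dynamics is a gradient flow of $f$. Now apply (F2). ∎

### 4.3 Orbits on which the search continues

**Lemma 4.** *If $\Sigma\ne\mathcal E(A)$, the initial states with $\tau(\infty)=\infty$ form a null set. If $\Sigma=\mathcal E(A)$, then outside a null set every orbit with $\tau(\infty)=\infty$ satisfies $y(U)\to0$.*

*Proof.* Discard the null set where $c_1(0)=c_2(0)=c_3(0)$. Consider an interior orbit with $\tau(\infty)=\infty$, and use $\tau$ as time. For $i\in U$ put $\eta_i=y_i/y_0$ and $\lambda_i=\log\eta_i$. Let
$$Y=K\int_0^\tau\eta(V),\qquad D=K\int_0^\tau\eta(\Gamma),\qquad\delta=\frac2K=\frac1{100(\kappa+1)}.$$
The definition of $B$ gives
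$$\lambda_i'=(\hat A\eta)_i+K\eta(V)-3K\eta(\Gamma)+\beta_i,\tag{5}$$
where $\beta_j=1-3o_j$ for $j\in V$ and $\beta_d=-1$ for $d\in\Gamma$. Integrating,
$$\lambda_j=Y-3D+\tau-3O_j+E_j,\qquad\lambda_d=Y-D-\tau+E_d,\qquad|E_i'|\le\delta(Y'+D').\tag{6}$$

Call a time $s$ *good* if $D'(s)\le(1+D(s))^2$. Every unit interval contains a good time, since otherwise $1/(1+D)$ would drop by more than $1$. At a good time $\lambda_d\le2\log(1+D)$. By (6) and $\delta\le0.01$, all sufficiently late good times satisfy
$$Y(s)\le1.03\,(D(s)+s).\tag{7}$$

**No cluster remains.** Here $O_j=\tau+o(\tau)$ for all $j$. Take a late good time $s$. For $\tau\ge s$, as long as $Y\le Y(s)+1$, (6) and (7) give $\lambda_j\le-0.9\tau$ for all $j\in V$. Then $Y'\le Kne^{-0.9\tau}$, so $Y$ never reaches $Y(s)+1$. By (6), all $\lambda_i$ tend to $-\infty$, and $y(U)\to0$.

**A cluster remains.** Let $x^*\in\mathcal E(A)\setminus\Sigma$ have the support $S$ given by Lemma 1. We show that $D/\tau$ must eventually stay between two positive constants, and then that this happens only on a null set.

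*Step 1. The inequalities*
$$D\le\tfrac34\tau,\qquad Y\le2\tau\tag{8}$$
*cannot hold together at arbitrarily late times.*

Let $q=\eta/\eta(U)$, and define
$$\mu_i=\lambda_i-\sum_jx_j^*\lambda_j,\qquad W=\log\sum_{i\in U}e^{\mu_i}=-\sum_jx_j^*\log q_j\ge0.$$
For $i\in U\setminus S$ put $\Phi_i=\mu_i+\kappa W$, so that $\log q_i=\mu_i-W\le\Phi_i$. The function $\omega=3\sum_jx_j^*o_j$ is integrable. Using (5), $\beta_i\le1$ and $W'=\sum_iq_i\mu_i'$, we obtain
$$\Phi_i'\le\eta(U)\,\psi_i(q)+(\kappa+1)\omega,\qquad\psi_i(q)=(\hat Aq)_i-x^{*T}\hat Aq+\kappa(q-x^*)^T\hat Aq.\tag{9}$$
If $q=x^*+e$ is supported in $S$, then $e^TAx^*=0$, and (2) and (3) give
$$\psi_i(q)\le-\varepsilon+2\|e\|_1-\kappa\varepsilon\|e\|_1^2\le-\varepsilon/2.$$
By compactness there is $\rho>0$ such that every $\psi_i\le-\varepsilon/4$ whenever $q_l\le\rho$ for all $l\notin S$.

At a time satisfying (8), formula (6) gives $\mu_i\le6\delta\tau+O(1)$ for $i\in S$, and $\mu_i\le-\tau/2+6\delta\tau+o(\tau)$ for $i\notin S$. Hence
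$$\Phi_i\le-\tau/2+6\delta(\kappa+1)\tau+o(\tau)=-0.44\tau+o(\tau).$$
If such times are arbitrarily late, then at one of them every $\Phi_i$ is below $\log\rho-(\kappa+1)\int_0^\infty\omega$. By (9), the $\Phi_i$ stay below $\log\rho$ from then on, and
$$\Phi_i\le O(1)-\frac{\varepsilon}{4K}(Y+D).$$
Consequently $D'=(Y+D)'\,q(\Gamma)$ is integrable, so $D$ is bounded. For $j\in S$, (6) now gives $\lambda_j\ge0.99Y-O(1)$. Thus $Y'\ge ce^{0.99Y}$ for some $c>0$, and $Y$ blows up at a finite value of $\tau$. This contradicts $\tau(\infty)=\infty$.

*Step 2. All sufficiently late good times satisfy $\frac34s<D(s)<9s$.*

If $D(s)\le\frac34s$ at a late good time, then (7) gives (8).

Suppose instead that $D_1:=D(s)\ge9s$. Then $Y(s)\le1.15D_1$ by (7). On $[s,1.5D_1]$, as long as $Y\le Y(s)+1$, every $j\in V$ satisfies
$$\lambda_j\le1.01Y-2.99D+\tau+O(1)\le-0.3D_1.$$
For large $s$, therefore, $Y$ increases by less than $1$ on this whole interval. By (6),
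$$\lambda_d(\tau)\le\lambda_d(s)+1.01-0.99(D-D_1)$$
there, so $D'\le3(1+D_1)^2e^{-0.99(D-D_1)}$. Integration gives $D=D_1+O(\log D_1)$. Hence (8) holds at $\tau=1.5D_1$.

By Step 1, neither possibility occurs at arbitrarily late good times.

*Step 3. The orbits satisfying the conclusion of Step 2 form a null set.*

Both $Y$ and $D$ are nondecreasing, and good times meet every unit interval. So Step 2, (7) and (6) give, for all large $\tau$,
$$0.7\tau\le D\le10\tau,\qquad Y\le11\tau,\qquad\|\lambda\|_\infty\le50\tau.\tag{10}$$
For large $T$, the function $D$ increases by at least $0.2T$ on $[T/20,T]$. Let $s$ be the last time in this interval with $D'(s)\ge0.01$. Some detector has $\lambda_d(s)\ge-O(1)$, so (6) and (10) give $Y(s)-D(s)\ge0.79s-O(1)$. Therefore
$$Y(T)-D(T)\ge\frac{0.79}{20}T-0.01T-O(1)\ge\frac T{50}.\tag{11}$$

Now fix $\xi(0)$. The functions $\beta_i(\tau)$ are then fixed, and (5) is a nonautonomous differential equation for $\lambda\in\mathbb R^U$. Its divergence is
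$$\sum_{j\in V}(a_{jj}+K)\eta_j-K\eta(\Gamma)\ \ge\ Y'-D'.$$
Let $\Omega_T$ be the set of initial values $\lambda(0)$ whose solution exists on $[0,T]$ and satisfies $\|\lambda(T)\|_\infty\le50T$ and $Y(T)-D(T)\ge T/50$. The time-$T$ map is injective. By Liouville's formula, its Jacobian is at least $e^{T/50}$ on $\Omega_T$. Hence
$$\operatorname{vol}\Omega_T\le(100T)^{|U|}e^{-T/50}\longrightarrow0.$$
By (10) and (11), the initial value of our orbit lies in $\Omega_T$ for all large integers $T$. This is a Borel condition on $(\xi(0),\lambda(0))$, and it defines a null set for each $\xi(0)$. Since $(\xi,\lambda)$ are smooth coordinates on the open simplex, Fubini's theorem finishes the proof. ∎

### 4.4 Proof of Theorem 1

The construction takes polynomial time by Lemma 1 and the choice of $\varepsilon$.

If $\Sigma\ne\mathcal E(A)$, almost every orbit has $\tau(\infty)<\infty$ by Lemma 4, and Lemma 3 gives statement 2. If $\Sigma=\mathcal E(A)$, almost every orbit has $\tau(\infty)=\infty$ by Lemma 3, and Lemma 4 gives statement 3.

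For statement 1, let $x\in\mathcal E(A)\setminus\Sigma$. By (3) and the definition of $B$, no added strategy is a best reply to $\bar x$, so $\bar x$ is an ESS of $B$.

Conversely, every ESS of $B$ attracts a set of positive measure by (F1). If a cluster remains, statement 2 therefore excludes any further ESS. If none remains, almost every orbit has $\tau(\infty)=\infty$, $y(U)\to0$ and $\xi$ bounded, so $y_0$ stays bounded away from zero. Since $\xi$ does not converge, neither does $y$. Thus $B$ has no ESS. ∎

## 5 Examples and limits

**Destabilization alone can miss a cluster.** Take six objects with
$$a_{12}=12,\qquad a_{13}=a_{14}=a_{23}=a_{24}=4,\qquad a_{34}=2,\qquad a_{56}=1,$$
extended symmetrically, and all other entries zero. The uniform mixture of $1$ and $2$ earns more than either $3$ or $4$ against each of $1,\dots,4$, and the same against $5$ and $6$. So no Nash equilibrium uses $3$ or $4$, and the clusters are $\{1,2\}$ and $\{5,6\}$.

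Remove $\{1,2\}$ by the extension of [1]. Strategies $3,\dots,6$ all earn the same against the new strategy. With $g=\sqrt{y_3y_4}$ we therefore have
$$\frac d{dt}\log\frac{y_5}g\le y_6-2g,\qquad\frac d{dt}\log\frac{y_6}g\le y_5-2g.$$
The open set $\{y_5<2g,\ y_6<2g\}$ is thus forward invariant. It contains the barycenter, and $y_5+y_6\le\frac23$ throughout it. No orbit starting there approaches the remaining cluster, whatever the parameters of that extension.

**The search cannot be done in advance, unless P = NP.** We use a standard type of reduction from the clique problem (compare [14]). Given a graph $G$ and an integer $k\ge2$, add to $A_G+\frac12I$ a vertex with self-similarity $1$ and similarity $\gamma=1-1/(2k-1)$ to every other vertex. This vertex is a regular ESS on its own.

If an equilibrium mixes it with a distribution $x$ on $G$, equality of payoffs forces $x^TAx>\gamma$. The direction joining the two then has curvature $1-2\gamma+x^TAx>0$, so the equilibrium is a saddle. The matrix is therefore nondegenerate, and its other ESSs are the maximal cliques of size at least $k$. Deciding whether a cluster remains is thus NP-hard even when $|\Sigma|=1$.

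**Asymmetry is necessary.** Suppose that $\Sigma$ contains all global maximizers of $x^TAx$ and that some cluster remains. In a symmetric extension, $y^TBy$ is nondecreasing along orbits. An orbit starting near a global maximizer of $x^TAx$ then cannot converge to a remaining cluster.

**An exceptional set is necessary.** If at least two clusters remain as ESSs, their basins are disjoint nonempty open sets. They cannot cover the connected interior of the simplex, so "almost every" in statement 2 cannot be replaced by "every interior".

## 6 Conclusions

For nondegenerate rational symmetric similarities, enumeration by extending the game can be made complete. An extension built in polynomial time from the known clusters leads almost every replicator orbit to an unknown one, or else to the extinction of the original strategies when none is left.

The guarantee concerns limits of the continuous-time dynamics. The added strategies search exhaustively, and their payoffs can be exponentially large, so we do not propose the construction as a fast algorithm. It remains open whether one added strategy per extracted cluster, as in [1], can give the same guarantee.
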